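# Testing Strong Vector Equilibrium Problems on Line Segments, With Applications to Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a strong vector equilibrium problem with a fixed ordering cone is solvable on a compact convex set once it is solvable on every line segment of that set. For a lower semicontinuous monotone vector variational inequality on a convex body $X\subset\mathbb R^n$, we show that $\varepsilon$-solutions on all segments give an $n\varepsilon$-solution on $X$. For each $X$ we determine the best factor within an additive error of one, in terms of the Minkowski asymmetry of the polars of $X$. It equals $n$ for simplices and cubes, and is at most $2$ for ellipsoids. For a continuous single-valued monotone operator with an added continuous cone-convex term, the dual problem admits the factor $n+1$, while the primal problem admits no finite factor even on a disc. We also treat exact solutions of pseudomonotone cone-convex problems and give applications to semi-infinite programming.

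**Key words:** Strong vector equilibrium problem, Vector variational inequality, Approximate solution, KKM theorem, Minkowski asymmetry, Semi-infinite programming

## 1. Introduction

Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space (t.v.s.). Let $Z$ be a real Hausdorff t.v.s., $C\ne Z$ a closed convex cone in $Z$, and $e\in\operatorname{int}C$. For a multivalued map $F:X\times X\multimap Z$, the strong vector equilibrium problem is to find $\bar x\in X$ such that

$$F(\bar x,y)\subseteq C\quad\text{for all }y\in X. \tag{1}$$

Its dual problem is to find $\bar x\in X$ such that

$$F(y,\bar x)\subseteq -C\quad\text{for all }y\in X. \tag{2}$$

These are problems (5) and (9) of Lin [8], with one bifunction and a fixed cone.

Let $S\subseteq X$ and $\varepsilon\geqslant0$. A point $\bar x\in S$ is an *$\varepsilon$-solution of (1) on $S$* if $F(\bar x,y)+\varepsilon e\subseteq C$ for all $y\in S$. It is an *$\varepsilon$-solution of (2) on $S$* if $F(y,\bar x)-\varepsilon e\subseteq-C$ for all $y\in S$. A solution is a $0$-solution.

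For $X\subset\mathbb R^n$ we consider two special cases listed in [8].

(i) The vector variational inequality given by $T:X\multimap L(\mathbb R^n,Z)$ has

$$F(x,y)=\langle T(x),y-x\rangle. \tag{3}$$

(ii) The mixed vector variational inequality given by $T$ and $H:X\to Z$ has

$$F(x,y)=\langle T(x),y-x\rangle+H(y)-H(x). \tag{4}$$

Lin [8] passes between (1) and (2) by maximal pseudomonotonicity, which is checked on one segment at a time. For existence he also assumes an either–or form of cone quasiconcavity. Some additional assumption is unavoidable, since two linear criteria can already conflict on a segment. This suggests the following question.

*Is conflict on a segment the only obstruction to solvability? If the conflict on every segment is at most $\varepsilon$, how large can it be on $X$?*

Existence theorems for (1) usually rest on proper cone quasiconvexity or a KKM condition; see [6, 8]. Uderzo [12] uses slope conditions on a merit function instead. For scalar Minty inequalities, John [7] relates solvability on subsets to generalized monotonicity. The closest quantitative results we know are geometric. Brandenberg and König ([2, Theorem 4.1], [3, Theorem 4.1]), extending Bohnenblust [1], bound the radius of a set relative to a convex body by the radii of its two-point subsets. We know of no earlier bound of this kind for (1) or (2).

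We first show by a short argument that segments decide exact solvability for single-valued pseudomonotone bifunctions that vanish on the diagonal, are continuous in $x$, and are $C$-convex in $y$. Our main result is quantitative. For a convex body $X\subset\mathbb R^n$, let $c(X)$ be the infimum of the numbers $g>0$ with the following property. For all $Z,C,e,\varepsilon$ and every lower semicontinuous $C$-monotone $T$, if problem (1) with (3) has an $\varepsilon$-solution on every segment in $X$, then it has a $g\varepsilon$-solution on $X$. We prove that

$$\sigma(X)\leqslant c(X)\leqslant\min\{n,\sigma(X)+1\}, \tag{5}$$

where $\sigma(X)$ is the supremum of the Minkowski asymmetries of the polar bodies $(X-x)^\circ$, $x\in\operatorname{int}X$. The upper bound comes from a KKM-type theorem in which the covering condition is required only for pairs of points.

For (4), with $T$ single-valued, continuous and $C$-monotone and $H$ continuous and $C$-convex, the primal and dual problems behave differently. The dual problem admits the factor $n+1$, and the primal problem in general admits none.

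## 2. Preliminaries

All multivalued maps have nonempty values. A multivalued map $T$ is *lower semicontinuous* (l.s.c.) if $\{x:T(x)\cap U\neq\emptyset\}$ is open for every open $U$. We identify $L(\mathbb R^n,Z)$ with $Z^n$, so that $\langle t,v\rangle$ is jointly continuous. The inner product of $\mathbb R^n$ is written $u\cdot v$.

Let $B$ be the set of continuous linear functionals $\ell$ on $Z$ with $\ell\geqslant0$ on $C$ and $\ell(e)=1$. By separation, $z\in C$ if and only if $\ell(z)\geqslant0$ for all $\ell\in B$.

**DEFINITION 2.1.**

(i) $T:X\multimap L(\mathbb R^n,Z)$ is *$C$-monotone* if $\langle T(y),y-x\rangle\subseteq\langle T(x),y-x\rangle+C$ for all $x,y\in X$.

(ii) $H:X\to Z$ is *$C$-convex* if $\ell\circ H$ is convex for every $\ell\in B$.

(iii) $h:X\to Z$ is *$C$-l.s.c.* if $\{x:h(x)-z\in\operatorname{int}C\}$ is open for every $z\in Z$.

For single-valued $T$, (i) is the usual notion.

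A *convex body* is a compact convex subset of $\mathbb R^n$, $n\geqslant1$, with nonempty interior. The polar of $Y\subseteq\mathbb R^n$ is $Y^\circ=\{u:u\cdot y\leqslant1\text{ for all }y\in Y\}$.

**DEFINITION 2.2.** The *Minkowski asymmetry* of a convex body $P$ is

$$s(P)=\min\{\lambda>0:-P\subseteq\lambda P+a\text{ for some }a\in\mathbb R^n\}.$$

For a convex body $X$ we put $\sigma(X)=\sup_{x\in\operatorname{int}X}s((X-x)^\circ)$.

**LEMMA 2.3.** *Let $X$ be a convex body and $x\in\operatorname{int}X$. Then $s((X-x)^\circ)$ is the least value of $r(x)$ among the affine functions $r:X\to[0,\infty)$ such that*

$$x-y\in r(y)(X-x)\quad\text{for all }y\in X. \tag{6}$$

*Proof.* Assume $x=0$. The gauge $\gamma$ of $X$ is the support function of $X^\circ$. For $r(y)=\lambda+a\cdot y$, the requirements on $r$ say that $\gamma(-y)\leqslant\lambda+a\cdot y$ on $X$. By homogeneity this is equivalent to

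$$\gamma(-v)\leqslant\lambda\gamma(v)+a\cdot v\quad\text{for all }v\in\mathbb R^n,$$

each of the two inequalities forcing $\lambda>0$. The displayed inequality means $-X^\circ\subseteq\lambda X^\circ+a$. □

We use the theorems of Carathéodory and Helly (see [10]) and two results of Fan.

**THEOREM 2.4** [4]. *Let $M(y)$, $y\in X$, be closed subsets of $X$ such that $\operatorname{co}N\subseteq\bigcup_{y\in N}M(y)$ for every finite $N\subseteq X$. Then $\bigcap_{y\in X}M(y)\neq\emptyset$.*

**THEOREM 2.5** [5]. *Let $f:X\times X\to\mathbb R$ be continuous in the first variable, convex in the second, and zero on the diagonal. Then there exists $x\in X$ with $f(x,y)\geqslant0$ for all $y\in X$.*

## 3. An intersection theorem for coverings of segments

The following lemma is the main step of the paper.

**LEMMA 3.1.** *Let $Y\subset\mathbb R^n$ be a convex body with $0\in\operatorname{int}Y$, and let $K\subseteq\mathbb R^n$ be closed and convex. Suppose that*

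(i) *whenever $y,y'\in Y$ and $0\in[y,y']$, at least one of $y,y'$ belongs to $K$;*

(ii) *$g\geqslant\min\{n,s(Y^\circ)+1\}$.*

*Then $0\notin\operatorname{co}(Y\setminus gK)$.*

*Proof.* By (i), $0\in K$. Suppose the conclusion fails. By Carathéodory's theorem,

$$0=\sum_{j=1}^m p_jy_j,\qquad y_j\in Y\setminus gK,\quad p_j>0,\quad\sum_jp_j=1,\quad 2\leqslant m\leqslant n+1.$$

By separation there are $t_j\in K^\circ$ with $t_j\cdot y_j>g$. Put $d_j=t_j\cdot y_j-1$ and $D=\sum_jp_jd_j$. Since $g\geqslant1$,

$$d_j>0\quad\text{and}\quad D+1>g. \tag{7}$$

Let $r_1,\dots,r_m>0$ be any numbers with $-y_j/r_j\in Y$. Put

$$\rho=\sum_kp_kr_k,\qquad a_{jk}=r_k+t_j\cdot y_k.$$

Then $\sum_kp_ka_{jk}=\rho$ and $a_{jj}=d_j+1+r_j$ for every $j$.

Fix $j\neq k$. For each $\alpha>0$, the points

$$\frac{\alpha y_j-y_k}{\alpha+r_k}\in[y_j,-y_k/r_k]\quad\text{and}\quad\frac{y_k-\alpha y_j}{1+\alpha r_j}\in[y_k,-y_j/r_j]$$

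belong to $Y$, and $0$ lies between them. By (i), one of them is in $K$. Applying $t_j$ to the first or $t_k$ to the second, we obtain

$$\alpha d_j\leqslant a_{jk}\quad\text{or}\quad d_k\leqslant\alpha a_{kj}.$$

The second alternative fails for small $\alpha$, so $a_{jk}>0$. Likewise $a_{kj}>0$. The first alternative fails for $\alpha>a_{jk}/d_j$. Letting $\alpha$ decrease to this value gives $a_{jk}a_{kj}\geqslant d_jd_k$. By the arithmetic–geometric mean inequality,

$$d_ja_{jk}+d_ka_{kj}\geqslant2d_jd_k.$$

Summing over all pairs and adding the diagonal terms, we get

$$\rho D=\sum_{j,k}p_jp_kd_ja_{jk}\geqslant D^2+\sum_jp_j^2d_j(1+r_j). \tag{8}$$

We apply (8) twice. First take $r_j=(1-p_j)/p_j$. This is allowed because

$$-y_j/r_j=\sum_{k\neq j}\frac{p_k}{1-p_j}\,y_k\in Y.$$

Then $\rho=m-1$, and the last sum in (8) equals $D$. Hence $D+1\leqslant m-1\leqslant n$.

Next take $r_j=r(y_j)$, where $r$ is an optimal function in Lemma 2.3 for the body $Y$ and the point $0$. These numbers are positive because $y_j\neq0$. Now $\rho=r(0)=s(Y^\circ)$, and (8) gives $D\leqslant s(Y^\circ)$.

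Thus $D+1\leqslant g$, which contradicts (7). □

**THEOREM 3.2.** *Let $X\subset\mathbb R^n$ be a convex body and $g=\min\{n,\sigma(X)+1\}$. Let $K:X\multimap\mathbb R^n$ be a multivalued map such that*

(i) *$K$ has closed graph and convex values;*

(ii) *for all $y,y'\in X$ and $x\in[y,y']$, either $y-x\in K(x)$ or $y'-x\in K(x)$.*

*Then there exists $\bar x\in X$ such that $X-\bar x\subseteq gK(\bar x)$.*

*Proof.* The sets $M(y)=\{x\in X:y-x\in gK(x)\}$ are closed. Let $y_1,\dots,y_m\in X$ and $x\in\operatorname{co}\{y_1,\dots,y_m\}$. Fix $x_0\in\operatorname{int}X$, and for $0<\eta<1$ put

$$x^\eta=(1-\eta)x+\eta x_0,\qquad y_j^\eta=(1-\eta)y_j+\eta x_0.$$

The point $x^\eta$ is interior to $X$ and is a convex combination of the $y_j^\eta$. Lemma 3.1, applied to $X-x^\eta$ and $K(x^\eta)$, gives an index $j$ with $y_j^\eta-x^\eta\in gK(x^\eta)$. Some index $j$ occurs along a sequence $\eta\to0$, and then $x\in M(y_j)$ by (i). The conclusion follows from Theorem 2.4. □

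**REMARK.** With $K(x)=x-X$, Theorem 3.2 gives the classical Minkowski–Radon inequality $s(X)\leqslant n$.

The results of [2, 3] imply that a compact set $Q$ with $Q-Q\subseteq P-P$ has a translate in $\min\{n,s(P)+1\}P$. When $0\in\operatorname{int}P$, this diameter hypothesis implies condition (i) of Lemma 3.1 for $Y=P^\circ$ and $K=Q^\circ$. Condition (i), however, gives no diameter bound. For example, it holds for every closed half-space $K$ with $0$ on its boundary, and then $K^\circ$ is unbounded. Pairing $a_{jk}$ with $a_{kj}$ is a device familiar from lower bounds for the Perron root; see [11].

## 4. Existence theorems for primal and dual problems

We begin with exact solutions, for which the dimension plays no role.

**THEOREM 4.1.** *Let $X$ be a nonempty compact convex subset of a Hausdorff t.v.s., and let $F:X\times X\to Z$ be a function such that*

(i) *$F(x,x)=0$, and $F(x,y)\in C$ implies $F(y,x)\in-C$, for all $x,y\in X$;*

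(ii) *$F$ is continuous in the first variable and $C$-convex in the second.*

*Then (1) has a solution on every nonempty compact convex subset of $X$ if and only if it has a solution on every segment in $X$.*

*Proof.* Only sufficiency needs proof. Let $S\subseteq X$ be nonempty, compact and convex. By compactness it is enough, given $\ell_1,\dots,\ell_m\in B$ and $f_i=\ell_i\circ F$, to find $x\in S$ with $f_i(x,y)\geqslant0$ for all $i$ and all $y\in S$.

By Theorem 2.5 there is $x\in S$ with $\sum_if_i(x,\cdot)\geqslant0$ on $S$. Let $y\in S$, and let $z=x+\lambda(y-x)$ be a solution on $[x,y]$. If $\lambda=0$, then $F(x,y)\in C$.

Suppose $\lambda>0$. Since $F(z,x)\in C$, (i) gives $f_i(x,z)\leqslant0$ for all $i$. The sum of these numbers is nonnegative, so they all vanish. By convexity, $0=f_i(x,z)\leqslant\lambda f_i(x,y)$. □

The next two theorems prove (5).

**THEOREM 4.2.** *Let $X\subset\mathbb R^n$ be a convex body, $g=\min\{n,\sigma(X)+1\}$ and $\varepsilon\geqslant0$. Let $T:X\multimap L(\mathbb R^n,Z)$, and define $F$ by (3). Suppose that*

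(i) *$T$ is l.s.c.;*

(ii) *$T$ is $C$-monotone;*

(iii) *(1) has an $\varepsilon$-solution on every segment in $X$.*

*Then (1) has a $g\varepsilon$-solution on $X$.*

*Proof.* Define the convex sets

$$K(x)=\{v\in\mathbb R^n:\langle T(x),v\rangle+\varepsilon e\subseteq C\}.$$

If $v\notin K(x)$, then $\langle t,v\rangle+\varepsilon e\notin C$ for some $t\in T(x)$. This relation persists near $(t,v)$, so by (i) the complement of the graph of $K$ is open.

Let $x\in[y,y']\subseteq X$, and let $z$ be an $\varepsilon$-solution on $[y,y']$. Exchanging $y$ and $y'$ if necessary, assume $x\in[z,y]$. We claim that $y-x\in K(x)$. This is clear if $x=z$. Otherwise

$$y-x=\mu(x-z)=\lambda(y-z)\quad\text{with }\mu\geqslant0,\ 0\leqslant\lambda\leqslant1.$$

By (ii), $\langle T(x),x-z\rangle\subseteq\langle T(z),x-z\rangle+C$. Multiplying by $\mu$ gives

$$F(x,y)\subseteq\lambda F(z,y)+C\subseteq-\lambda\varepsilon e+C\subseteq-\varepsilon e+C,$$

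as claimed.

Theorem 3.2 now gives $\bar x$ with $(y-\bar x)/g\in K(\bar x)$ for all $y\in X$. That is, $F(\bar x,y)+g\varepsilon e\subseteq C$ for all $y\in X$. □

**THEOREM 4.3.** *Let $X\subset\mathbb R^n$ be a convex body and $0<g<\sigma(X)$. Then there exist smooth convex functions $\varphi_1,\dots,\varphi_m$ on a neighborhood of $X$ with the following property. For $Z=\mathbb R^m$, $C=\mathbb R^m_+$, $e=(1,\dots,1)$ and $T=(\nabla\varphi_1,\dots,\nabla\varphi_m)$, problem (1) with (3) has a $1$-solution on every segment in $X$, but no $g$-solution on $X$.*

*Proof.* Translate $X$ so that $0\in\operatorname{int}X$ and $P=X^\circ$ satisfies $s(P)>g$. Choose $\theta\in(0,1)$ with $\theta s(P)>g$. Then choose $u_1,\dots,u_m\in\operatorname{int}P$ whose convex hull contains $\theta P$. The functions $l_i(x)=1-u_i\cdot x$ are positive on $X$. For a positive integer $N$ put

$$\varphi_i(x)=-\log l_i(x)+\frac N2|x|^2,\qquad T_i(x)=\nabla\varphi_i(x)=\frac{u_i}{l_i(x)}+Nx.$$

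Let $y,y'\in X$ and $x=(1-\lambda)y+\lambda y'$ with $0<\lambda<1$. Then

$$\frac{u_i\cdot(y'-y)}{l_i(x)}=\frac{l_i(y)-l_i(y')}{(1-\lambda)l_i(y)+\lambda l_i(y')}\in\Big[-\frac1\lambda,\frac1{1-\lambda}\Big].$$

Therefore

$$(T_i(x)-T_j(x))\cdot(y'-y)\leqslant\frac1\lambda+\frac1{1-\lambda}\quad\text{for all }i,j. \tag{9}$$

For $w\in\{y,y'\}$ let

$$E_w=\{x\in[y,y']:T_i(x)\cdot(w-x)\geqslant-1\text{ for all }i\}.$$

This set is closed and contains $w$. At a point of the segment outside both sets, there would be $i,j$ with

$$T_i(x)\cdot(y'-y)>\frac1\lambda,\qquad T_j(x)\cdot(y'-y)<-\frac1{1-\lambda},$$

contrary to (9). Since the segment is connected, $E_y$ and $E_{y'}$ meet. A common point is a $1$-solution on $[y,y']$, because $F$ is affine in its second variable.

Suppose that for every $N$ there is a $g$-solution $x_N$ on $X$, that is,

$$\Big(\frac{u_i}{l_i(x_N)}+Nx_N\Big)\cdot(x_N-y)\leqslant g\quad\text{for all }i\text{ and all }y\in X. \tag{10}$$

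The maps $u_i/l_i$ are bounded on $X$, and $N|x_N|^2\geqslant0$. Hence $-Nx_N\cdot y$ is bounded above uniformly in $N$ and $y\in X$. As $0\in\operatorname{int}X$, the sequence $Nx_N$ is bounded. So $x_N\to0$, and $Nx_N\to a$ along a subsequence.

In the limit, (10) gives $-u_i\in gP+a$ for all $i$. Thus $-\theta P\subseteq gP+a$, and $\theta s(P)\leqslant g$. This is a contradiction, so some $N$ has the required property. □

**COROLLARY 4.4.**

(a) *If $X\subset\mathbb R^n$ is an $n$-dimensional polytope with a vertex lying in exactly $n$ facets, then $c(X)=n$.*

(b) *If $X\subset\mathbb R^n$ is an ellipsoid, then $\sqrt{2n/(n+1)}\leqslant c(X)\leqslant2$.*

(c) *If $X$ is the set of real symmetric positive semidefinite $k\times k$ matrices of trace one, $k\geqslant2$, regarded as a convex body in its affine hull, then $k-1\leqslant c(X)\leqslant k$.*

*Proof.* Both $c$ and $\sigma$ are affine invariants. We use (5) and Lemma 2.3.

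(a) We may assume $\{0,b_1,\dots,b_n\}\subseteq X\subseteq\mathbb R^n_+$, where the $b_j$ form the standard basis. Let $x=(\eta,\dots,\eta)$ with $0<\eta<1/n$. The $j$th coordinate of (6) at $y=b_j$ gives $\eta r(b_j)\geqslant1-\eta$. Hence

$$r(x)=(1-n\eta)r(0)+\eta\sum_jr(b_j)\geqslant n(1-\eta).$$

Letting $\eta\to0$ gives $\sigma(X)\geqslant n$.

(b) The polar of an ellipsoid about an interior point is an ellipsoid, so $\sigma(X)=1$. For the lower bound, let $X$ be the unit ball. Take $T_i(x)=u_i+Nx$, where $u_1,\dots,u_{n+1}$ are the vertices of a regular simplex of edge $2$. The left side of (9) is at most $4$, so (9) holds. As in the proof of Theorem 4.3, there are $1$-solutions on all segments, and $g$-solutions on $X$ for all $N$ force the $u_i$ into a ball of radius $g$. Their circumradius is $\sqrt{2n/(n+1)}$.

(c) Here (6) says that $(1+r(y))x-y$ is positive semidefinite. This holds for $r(y)=\operatorname{tr}(x^{-1}y)-1$, since the largest eigenvalue of $x^{-1/2}yx^{-1/2}$ is at most its trace. Thus $\sigma(X)\leqslant k-1$. At $x=I/k$, (6) requires $r(y)\geqslant k-1$ for each diagonal rank-one projection $y$. The average of these projections is $x$, so $\sigma(X)=k-1$. □

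Part (b) shows that $c(X)$ can exceed $\sigma(X)$. We turn to the mixed problem.

**THEOREM 4.5.** *Let $X\subset\mathbb R^n$ be a convex body and $\varepsilon\geqslant0$, and define $F$ by (4). Suppose that*

(i) *$T:X\to L(\mathbb R^n,Z)$ is single-valued, continuous and $C$-monotone;*

(ii) *$H:X\to Z$ is continuous and $C$-convex;*

(iii) *(2) has an $\varepsilon$-solution on every segment in $X$.*

*Then (2) has an $(n+1)\varepsilon$-solution on $X$.*

*Proof.* For $\ell\in B$ and $y\in X$, the set $\{x\in X:\ell(F(y,x))\leqslant(n+1)\varepsilon\}$ is compact and convex. By Helly's theorem it suffices to show that any $n+1$ of these sets meet.

Let $\ell_0,\dots,\ell_n\in B$ and $f_i=\ell_i\circ F$. By Theorem 2.5, choose $x\in X$ with $\sum_if_i(x,\cdot)\geqslant0$ on $X$. Let $y\in X$, and let $z$ be an $\varepsilon$-solution of (2) on $[x,y]$. Then $f_i(y,z)\leqslant\varepsilon$ and $f_i(x,z)\leqslant\varepsilon$ for all $i$. The choice of $x$ therefore gives $f_i(x,z)\geqslant-n\varepsilon$ for all $i$. By (4),

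$$F(y,x)=F(y,z)-F(x,z)-\langle T(y)-T(x),z-x\rangle.$$

The last pairing belongs to $C$, because $z-x$ is a nonnegative multiple of $y-x$. Hence $f_i(y,x)\leqslant(n+1)\varepsilon$ for all $i$ and all $y\in X$. □

**REMARK.** We have not determined the best factor in Theorem 4.5. It is at least $\log_2(n+1)$ on an $n$-simplex. Indeed, let $x_0,\dots,x_n$ be barycentric coordinates, and take $C=\mathbb R^{n+1}_+$, $e=(1,\dots,1)$, $T=0$ and $H_i(x)=-\log(x_i+\eta)$ with $\eta>0$. The midpoint of each segment is a $(\log2)$-solution on it, while the least tolerance on $X$ tends to $\log(n+1)$ as $\eta\to0$.

The next example shows that Theorem 4.2 extends neither to (4) nor to skew-symmetric concave–convex bifunctions.

**EXAMPLE 4.6.** Let $X$ be the unit disc, $C=\mathbb R^3_+$, $e=(1,1,1)$ and $\eta>0$. Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with sum zero, and let $b_j$ be a unit vector orthogonal to $a_j$. In (4) take

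$$T_j(x)=(a_j\cdot x-\eta)a_j,\qquad H_j(x)=\tfrac12(b_j\cdot x)^2.$$

Then

$$F_j(x,x+\tau v)=\tau(x-\eta a_j)\cdot v+\tfrac12\tau^2(b_j\cdot v)^2.$$

Consider a segment with unit direction $v$. The three lines $\mathbb Ra_j$ meet at angles $\pi/3$, so after renumbering, $|b_j\cdot v|\geqslant1/2$ for $j=2,3$. Let $z$ be the point of the segment nearest to $\eta a_1$. For $y=z+\tau v$ in the segment we have $\tau(z-\eta a_1)\cdot v\geqslant0$. Hence $F_1(z,y)\geqslant0$ and

$$F_j(z,y)\geqslant-\sqrt3\,\eta|\tau|+\tau^2/8\geqslant-6\eta^2\quad(j=2,3).$$

So (1) has a $6\eta^2$-solution on every segment.

On the other hand, each $x\in X$ satisfies $a_j\cdot x\leqslant0$ for some $j$, and then $F_j(x,a_j)\leqslant-\eta$. The least tolerance on $X$ is therefore at least $\eta$. Letting $\eta\to0$ excludes every finite factor.

The same two estimates hold for

$$\tilde F_j(x,y)=F_j(x,y)+\big(\max\{0,a_j\cdot(x-y)\}\big)^2,$$

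since $\tilde F_j\geqslant F_j$ with equality at $y=a_j$. This function is convex in $y$. With $\alpha=a_j\cdot x-\eta$ and $\beta=a_j\cdot y-\eta$, it equals $\min\{\alpha,\beta\}(\beta-\alpha)+H_j(y)-H_j(x)$. It is therefore skew-symmetric, and hence concave in $x$.

**EXAMPLE 4.7.** Monotonicity cannot be omitted from Theorem 4.2. On the unit disc take $C=\mathbb R^2_+$, $e=(1,1)$ and $T=(w,-w)$, where $w(x)=(\cos N|x|^2,\sin N|x|^2)$.

On a segment of length $L$, the function $|x|^2$ varies by at least $L^2/4$. If $L\geqslant2\sqrt{\pi/N}$, then $w$ is orthogonal to the segment at some point, which is a solution on it. Otherwise the midpoint is a $\sqrt{\pi/N}$-solution. Yet for every $N$ the least tolerance on the disc is at least $1$.

## 5. Applications to semi-infinite programming

Let $h:X\to Z$, let $S\subseteq X$ be nonempty, compact and convex, and let $\delta\geqslant0$. Consider the program

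$$\operatorname{wMin}_{x\in A}h(x),\quad\text{where }A=\{x\in S:F(x,y)+\delta e\subseteq C\text{ for all }y\in S\}. \tag{11}$$

A solution is a point $\bar x\in A$ with $h(\bar x)-h(x)\notin\operatorname{int}C$ for all $x\in A$. The case $S=X$, $\delta=0$ is the Type 1 program of [8].

**THEOREM 5.1.** *Let $h$ be $C$-l.s.c.*

(a) *Under the assumptions of Theorem 4.2, program (11) with $S=X$ has a solution for every $\delta\geqslant\min\{n,\sigma(X)+1\}\,\varepsilon$.*

(b) *Under the assumptions of Theorem 4.1, program (11) with $\delta=0$ has a solution for every $S$ if and only if it is feasible whenever $S$ is a segment.*

*Proof.* Necessity in (b) is clear. For the other assertions, $A$ is nonempty by Theorem 4.2 or Theorem 4.1. It is closed by the lower semicontinuity of $T$ or the continuity of $F(\cdot,y)$, and hence compact.

The rest is a standard argument. If (11) had no solution, the open sets $\{x:h(x)-h(y)\in\operatorname{int}C\}$, $y\in A$, would cover $A$. A finite subcover would give a cycle $y_1,\dots,y_k,y_{k+1}=y_1$ with $h(y_i)-h(y_{i+1})\in\operatorname{int}C$ for all $i$. Adding gives $0\in\operatorname{int}C$, which contradicts $C\neq Z$. □

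**REMARK.** By Theorem 4.3, the factor in (a) cannot be lowered below $\sigma(X)$.

Theorem 5.1 of [8] treats skew-symmetric $F$ without assuming $C$-convexity. It requires instead that, for $x\in[x_1,x_2]$, either $F(x,y)\in F(x_1,y)+C$ or $F(x,y)\in F(x_2,y)+C$. For bifunctions that are $C$-convex in $y$, part (b) replaces this requirement by a strictly weaker one. For example, let $X=[0,1]$, $C=\mathbb R^2_+$ and

$$F(x,y)=\big(y^2-x^2,\ \min\{x,y\}(y-x)\big).$$

This $F$ is continuous, skew-symmetric and $C$-convex in $y$, and the left endpoint of every segment is a solution on it. However, $F(1/4,1)$ dominates neither $F(0,1)$ nor $F(1/2,1)$.
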